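# How Precisely One Can Split a Logic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A splitting set divides a logic program into a bottom and a top that can be solved one after the other. Ben-Eliyahu-Zohary showed that a smallest nonempty splitting set can be found in polynomial time, and introduced the more liberal g-splitting sets. We determine how far her result extends when the size of the bottom must lie in a prescribed interval.

Let the program have $n$ atoms, let the interval $[\ell,u]$ be efficiently computable from $n$, and put $w=u-\ell+1$ and $\kappa=\min\{u,n-\ell\}$. A splitting set with size in $[\ell,u]$ can be found in polynomial time if $(\kappa/w)\log(2n/\kappa)=O(\log n)$. Unless FPT = W[1], this is impossible when that quantity is $\omega(\log n)$. In particular, the threshold for splitting a program into parts of $(\frac12\pm\varepsilon)n$ atoms is $\varepsilon=\Theta(1/\log n)$. This closes the gap between $1/\log n$ and $1/\log^4 n$ left by Feige and Yahalom. Under the same assumption we find the threshold for g-splitting sets, when size is the number of bottom rules and there are no integrity rules. It is different, and it depends on the size of the heads.

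## 1 Introduction

In Answer Set Programming, a problem is written as a logic program whose stable models are the solutions. Computing these models is expensive, so it pays to cut the program into pieces. A splitting set, as defined by Lifschitz and Turner [11], yields a bottom that is solved on its own and a top that is simplified by the result.

A program may have many splitting sets, and we would like to choose among them. Ben-Eliyahu-Zohary [3] proves that a nonempty one of minimum size can be computed in polynomial time. The introduction of [3] asserts the same for every efficiently testable property. That cannot hold unless P = NP: by a theorem of Feige and Yahalom on directed graphs [5], it is NP-hard to decide whether some splitting set contains exactly half of the atoms. A smallest splitting set, however, may leave almost the whole program in the top. Two questions therefore remain.

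The first question is how precisely the size of the bottom can be prescribed. To each interval of permitted sizes we attach the number $\Phi=(\kappa/w)\log(2n/\kappa)$. The problem is solvable in time $2^{O(\Phi)}$ times a polynomial. Our main result is the converse: unless FPT = W[1], *every* efficiently computable family of intervals with $\Phi=\omega(\log n)$ is intractable. For intervals around $n/2$ we also prove, with no assumption, that tolerance $\varepsilon$ is equivalent to MAX-SAT on $\Theta(1/\varepsilon)$ variables.

The second question is whether the g-splitting sets of [3] can be chosen with the same precision. If we count atoms, they can. If we count the rules of the bottom, they cannot unless FPT = W[1], and we find their threshold as well.

The table shows some cases. Size is the number of bottom rules, there are no integrity rules, and "hard" means not polynomial unless FPT = W[1].

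| Permitted sizes | Splitting sets | g-splitting sets, heads of size $\le2$ | g-splitting sets, any heads |
|---|---|---|---|
| $[1,u]$ | polynomial | polynomial | polynomial |
| $(\frac12\pm\varepsilon)n$, constant $\varepsilon$ | polynomial | polynomial | polynomial |
| $(\frac12\pm\varepsilon)n$, $\varepsilon=1/\log n$ | polynomial | polynomial | hard |
| $[\log\log n,\ n/\log^2n]$ | polynomial | hard | hard |
| $(\frac12\pm\varepsilon)n$, $1/n\le\varepsilon=o(1/\log n)$ | hard | hard | hard |

The two notions also differ for exact sizes. All sizes of splitting sets can be listed in time $2^{O(\sqrt{n\log n})}$ times a polynomial. For g-splitting sets, with rules counted and heads unrestricted, even the exponent $n^{1-\delta}$ would contradict the Satisfiability Hypothesis.

## 2 Preliminaries

### 2.1 Programs and their graphs

A *program* $\mathcal P$ is a finite set of propositional rules
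$$A_1|\dots|A_i\leftarrow A_{i+1},\dots,A_j,\ \mathit{not}\ A_{j+1},\dots,\mathit{not}\ A_m .$$
The atoms to the left of the arrow form the *head*, and the others form the *body*. A rule with an empty head is an *integrity rule*. We write $\|\mathcal P\|$ for the length of $\mathcal P$. The notation $O^*(\cdot)$ hides a polynomial in the length of the input. Logarithms are in base 2.

The *dependency graph* has an arc from each body atom of a rule to each head atom of that rule. A program is *Head-Cycle-Free* (HCF) if no head has two atoms in one strongly connected component (SCC). Nondisjunctive programs and programs with an acyclic dependency graph are HCF.

### 2.2 Splitting Sets

**Definition 2.1 ([11], [3]).** A set $U$ of atoms of $\mathcal P$ is a *splitting set* if it contains all atoms of every rule whose head meets $U$. It is a *g-splitting set* if it contains all body atoms of every such rule. In both cases the *bottom* $b_U(\mathcal P)$ consists of the rules that use only atoms of $U$.

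**Example 2.2 (Running Example).** Consider the program
$$\{\,1.\ a\leftarrow \mathit{not}\ b,\quad 2.\ b\leftarrow \mathit{not}\ a,\quad 3.\ c\leftarrow \mathit{not}\ d,\quad 4.\ d\leftarrow \mathit{not}\ c,\quad 5.\ e|f\leftarrow a,\quad 6.\ g\leftarrow c,e\,\}.$$
Its splitting sets have 0, 2, 4, 6 or 7 atoms. The set $\{a,b,e\}$ is a g-splitting set but not a splitting set. Its bottom consists of Rules 1 and 2.

### 2.3 Windows

The *size* of $U$ is either $|U|$ (we *count atoms*) or $|b_U(\mathcal P)|$ (we *count rules*). Accordingly, $n$ is the number of atoms or the number of rules of $\mathcal P$. Whenever rules are counted, we assume that there are no integrity rules.

The sizes $0$ and $n$ are always attained. A *window* is an integer interval $[\ell,u]$ with $1\le\ell\le u\le n-1$. We put
$$w=u-\ell+1,\qquad \tau=n-\ell,\qquad \kappa=\min\{u,\tau\},$$
so that $w\le\kappa\le\tau<n$.

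**Definition 2.3.** For a window and an integer $d\ge2$, let
$$\Phi=\frac{\kappa}{w}\log\frac{2n}{\kappa},\qquad \Phi_d=\min\Big\{\ell\log n,\ \frac{\tau}{w}\log\frac{dn}{\tau}\Big\}.$$

A *window family* assigns a window to every sufficiently large $n$, and is computable in time polynomial in $n$. For $\varepsilon\le\frac14$, the *$\varepsilon$-balanced window* consists of the integers within $\varepsilon n$ of $n/2$.

### 2.4 Hard Problems

CLIQUE asks whether a graph with $N$ vertices has $k$ pairwise adjacent vertices. By FPT $\ne$ W[1] we mean that no algorithm solves it in time $f(k)N^{O(1)}$, for any function $f$. A reader who restricts $f$ to be computable should take the limits in our theorems to have computable rates.

MAX-SAT asks whether some assignment satisfies at least $t$ clauses of a given list. The clauses may have any length.

The *Satisfiability Hypothesis* of Stearns and Hunt [15] says that for no $\delta>0$ can 3-SAT with $L$ clauses be solved in time $2^{O(L^{1-\delta})}$. We use it only in Theorem 6.3. We do not use the Exponential Time Hypothesis.

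## 3 Between Splitting Sets and Partial Orders

In this section we translate our problems into problems about partial orders. For a subset $X$ of a finite partial order $Q$, let ${\downarrow}X$ and ${\uparrow}X$ be its downward and upward closures. An *ideal* is a set $I$ with $I={\downarrow}I$.

**Definition 3.1.** A *counted order of rank $d$* is a finite partial order $Q$ with a list of $n$ *items*, each a nonempty subset of $Q$ with at most $d$ elements. The *size* of an ideal is the number of items contained in it. In rank 1, the *weight* of $x$ is the number of items equal to $\{x\}$, so the size of an ideal is its total weight.

**Lemma 3.2.** *For either kind of splitting set and either way of counting, one can compute in polynomial time a counted order whose ideals correspond to the sets of that kind and have the same sizes. For g-splitting sets with rules counted, its rank is the largest head size. In the other three cases its rank is 1.*

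*Proof:* The g-splitting sets are the sets closed under predecessors in the dependency graph. The same holds for splitting sets after we add arcs in both directions between atoms of a common head. Let $Q$ be the set of SCCs of the relevant graph, ordered by reachability.

If atoms are counted, the item of an atom consists of its SCC. If rules are counted, note that a rule is in the bottom exactly when its head is contained in $U$. So the item of a rule is the set of SCCs that meet its head. For splitting sets this is a single SCC. $\Box$

**Lemma 3.3.** *Given a partial order with positive integer weights of total $n$, one can construct in time polynomial in $n$ a nondisjunctive program with $n$ atoms and $n$ rules whose splitting sets correspond to the ideals. Its g-splitting sets are the same sets, and both ways of counting give the weight of the ideal.*

*Proof:* For an element $x$ of weight $p$, take atoms $x_1,\dots,x_p$ and the rules $x_{j+1}\leftarrow x_j$ for $j<p$. Add one rule with head $x_1$. Its body contains $y_1$ for every $y<x$, and also $x_p$ if $p>1$. The sets closed under predecessors correspond to the ideals, and every atom is the head of exactly one rule. $\Box$

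In rank 1, the complement of an ideal is an ideal of the reversed order. Hence reversing the order exchanges the windows $[\ell,u]$ and $[n-u,n-\ell]$. We call this *mirroring*. It exchanges $u$ and $\tau$, and preserves $w$, $\kappa$ and $\Phi$.

## 4 Computing a Splitting Set of a prescribed size

We begin with the algorithms. A sequence of small steps cannot jump over a window.

**Lemma 4.1.** *Let $I_0\subseteq I_1$ be ideals, where $I_0$ has size at most $u$ and $I_1$ has size at least $\ell$. Suppose that each element of $I_1\setminus I_0$ belongs to at most $w$ of the items contained in $I_1$. Then an ideal with size in $[\ell,u]$ can be found in polynomial time.*

*Proof:* Start from $I_0$ and add the elements of $I_1\setminus I_0$ in topological order. Stop at the first ideal of size at least $\ell$. Either it is $I_0$, or its size is at most $\ell-1+w=u$. $\Box$

**Theorem 4.2.** *One can find a set with size in a given window, or report that there is none, within the following times.*

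1. *$O^*(2^{O(\Phi)})$ for splitting sets, and for g-splitting sets with atoms counted.*
2. *$O^*(2^{O(\Phi_d)})$ for g-splitting sets with rules counted, if $d\ge2$ bounds the head size.*

*Proof:* Consider a counted order of rank $d\ge1$. For $X\subseteq Q$, let $F(X)$ be the set of elements that belong to more than $w$ items disjoint from $X$.

Suppose that $I$ is an ideal with size in the window. Start from $X=\emptyset$, and as long as $F(X)\not\subseteq I$, add an element of $F(X)\setminus I$ to $X$. Each addition makes $X$ meet more than $w$ new items, none of them contained in $I$. At most $\tau$ items are not contained in $I$. So the process ends with $X\subseteq F(\emptyset)$ and $|X|\le\tau/w$. At that point
$$I_0={\downarrow}F(X)\ \subseteq\ I\ \subseteq\ Q\setminus{\uparrow}X=I_1 .$$
The items contained in $I_1$ are disjoint from $X$, so $I_0$ and $I_1$ satisfy the conditions of Lemma 4.1.

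The algorithm tries every $X\subseteq F(\emptyset)$ with $|X|\le\alpha=\tau/w$, and applies Lemma 4.1 when its conditions hold. We have $|F(\emptyset)|\le\beta=dn/w$ and $\alpha\le\beta$. The number of sets tried is therefore at most
$$(\beta/\alpha)^{\alpha}(1+\alpha/\beta)^{\beta}\le(edn/\tau)^{\tau/w}.$$

For $d=1$, mirroring lets us replace $\tau$ by $\kappa$. This proves Part 1.

For Part 2 there is a second algorithm. Any $\ell$ items contained in $I$ generate an ideal whose size lies between $\ell$ and the size of $I$. So it suffices to try at most $n^\ell$ choices of items. We run the faster of the two algorithms. $\Box$

**Example.** In Example 2.2, count atoms and take the window $[3,4]$. The elements of $Q$ are $\{a,b\}$, $\{c,d\}$, $\{e,f\}$ and $\{g\}$. None has weight above $w=2$, so $F(\emptyset)$ is empty. Lemma 4.1 leads from $\emptyset$ through $\{a,b\}$ to the splitting set $\{a,b,c,d\}$.

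For a single size near $n/2$, Theorem 4.2 is no better than exhaustive search. An exchange argument does much better in rank 1.

**Lemma 4.3.** *Let $x_1,\dots,x_m$ be a topological ordering of a partial order with weights in $\{1,\dots,B\}$. Every size that is attained is attained by an ideal of the form*
$$(\{x_1,\dots,x_i\}\setminus{\uparrow}C)\ \cup\ (\{x_{i+1},\dots,x_m\}\cap{\downarrow}D),\qquad |C|,|D|\le B .$$

*Proof:* We first recall a well-known fact: any two lists of $B$ numbers from $\{1,\dots,B\}$ have nonempty sublists with equal sums. Let their partial sums be $0=a_0<\dots<a_B$ and $0=b_0<\dots<b_B$, with $a_B\le b_B$. For each $a_j$, the distance to the first $b_{j'}\ge a_j$ lies in $\{0,\dots,B-1\}$. Two of these $B+1$ distances coincide, and subtracting gives the sublists.

Among the ideals of the given size, let $I$ minimize $\sum_{x_j\in I}2^j$. If $I$ has fewer than $B$ maximal elements, let $D$ consist of them and take $i=0$. Otherwise let $D$ consist of the last $B$ maximal elements of $I$, and let $x_{i+1}$ be the first element of $D$. Let $C$ consist of the minimal elements of $Q\setminus I$ that lie among $x_1,\dots,x_i$.

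An element after $x_i$ is in $I$ exactly when it is in ${\downarrow}D$. An element up to $x_i$ is outside $I$ exactly when it is in ${\uparrow}C$. So $I$ has the stated form, and it remains to bound $|C|$.

Suppose that $|C|\ge B$. Take nonempty sets $C'\subseteq C$ and $D'\subseteq D$ of equal weight. The predecessors of an element of $C'$ lie in $I$ and come before all of $D$. Hence $(I\setminus D')\cup C'$ is an ideal of the same size. Its sum is smaller, because $\sum_{j\le i}2^j<2^{i+1}$. This is a contradiction. $\Box$

**Theorem 4.4.** *For either way of counting, all sizes of splitting sets, with a witness for each, can be computed in time $O^*(2^{O(\sqrt{n\log n})})$.*

*Proof:* Restrict the order of Lemma 3.2 to its elements of positive weight. This preserves the attainable sizes and leaves at most $n$ elements. Let $B=\lceil\sqrt{n/\log n}\,\rceil$. At most $n/B$ elements have weight above $B$.

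Try every partition of these elements into sets $Y$ and $X$ with ${\downarrow}Y\cap{\uparrow}X=\emptyset$. The ideals that contain $Y$ and avoid $X$ are the sets ${\downarrow}Y\cup J$, where $J$ is an ideal of $Q\setminus({\downarrow}Y\cup{\uparrow}X)$. By Lemma 4.3, it suffices to test $(n+1)^{2B+1}$ candidates for $J$. The total number of candidates is $2^{n/B}(n+1)^{2B+1}=2^{O(\sqrt{n\log n})}$. $\Box$

## 5 The limit of polynomial-time splitting

We now show that the polynomial range of Theorem 4.2 cannot be enlarged. The reductions pass through the following problem.

**Definition 5.1.** A *selection instance* has $K\ge2$ disjoint *groups* of $r\ge2$ *points* each, a list $\mathcal L$ of *labels*, and an integer $t\ge1$. A label is a nonempty set with at most one point from each group. A *selection* has exactly one point from each group. The instance is *positive* if some selection contains at least $t$ labels.

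We shall also need an integer $M$ that exceeds the number of labels contained in any set of at most $K$ points.

CLIQUE with $k\ge2$ can be written in this form in any *base* $r$ with $2\le r\le N$. Let $s=\lceil\log N/\log r\rceil$, and name the vertices by distinct words of $s$ digits in base $r$. Take $K=ks$ groups, arranged in $k$ rows of $s$, so that a selection spells one word in each row. For every $i<j$ and every ordered pair $(v,v')$ of adjacent vertices, take the label that spells $v$ in row $i$ and $v'$ in row $j$. Let $t=\binom k2$.

A selection contains at most one label for each pair of rows. So the instance is positive exactly when the graph has a $k$-clique. Since $|\mathcal L|<k^2N^2$, we may take $M=k^2N^2$. If $r=N$, then $K=k$ and the labels are distinct pairs of points, so we take $M=k^2$ instead.

The next lemma places a selection instance at the lower end of a window.

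**Lemma 5.2.** *Given a selection instance and a window, let $T=M\binom K2+t$ and $W=w+T$. Suppose that*
$$(K+1)W\le u\qquad\text{and}\qquad u+KrW+M(Kr)^2+|\mathcal L|\le n. \tag{1}$$
*Then one can construct, in time polynomial in $n$, a partial order with positive weights of total $n$ that has an ideal with size in $[\ell,u]$ if and only if the instance is positive.*

*Proof:* The order has the following elements.

- A least element, of weight $p=u+1-(K+1)W$.
- The points, each of weight $W$.
- For every two points from different groups, a *pair element* of weight $M$ above both.
- For every label, an element of weight 1 above its points.
- A greatest element, whose weight brings the total to $n$.

By (1), all weights are positive. Note that $p+KW+T=\ell$.

Suppose that a selection contains at least $t$ labels. Take the least element, the selection, its $\binom K2$ pair elements, and $t$ of its labels. This is an ideal of size $\ell$.

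Conversely, let $I$ be an ideal with size in $[\ell,u]$. It contains the least element. It has at most $K$ points, since $p+(K+1)W>u$. In particular it does not contain the greatest element. Hence its pair elements and labels weigh at least $\ell-p-KW=T$.

If the points of $I$ did not form a selection, $I$ would have at most $\binom K2-1$ pair elements and fewer than $M$ labels. These would weigh less than $T$. So the points form a selection, and it contains at least $t$ labels. $\Box$

The base is now chosen to fit the window. There is room for about $\kappa/w$ groups of about $n/\kappa$ points each, so a selection can hold about $\Phi$ bits.

**Lemma 5.3.** *For every $k\ge2$ there is a computable $c=c(k)$ with the following property. Let $G$ have $N\ge c$ vertices, let $n=N^5$, and let a window satisfy $\Phi\ge c\log n$. Then one can construct, in time $N^{O(1)}$, a program as in Lemma 3.3 that has a splitting set with size in the window if and only if $G$ has a $k$-clique.*

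*Proof:* By mirroring, we may assume that $\kappa=u$. Put $q=\kappa/w$, so that $q\log(2n/\kappa)\ge c\log n$. Since $\log(2n/\kappa)\le2\log n$, we have $\kappa\ge q\ge c/2$. Write the CLIQUE instance in base
$$r=\min\{N,\lceil 2n/\kappa\rceil\}.$$
Then $2\le r\le3n/\kappa$. There are two cases.

**Case $r=N$.** Here $s=1\le2q/c$ and $T\le k^4$. Thus $(K+1)T\le2k^5$, while $\kappa\ge c/2$.

**Case $r<N$.** Here $s\le1+\log N/\log(2n/\kappa)\le3q/c$. Also $(K+1)T=O(k^5N^2\log^3N)$, while $\kappa>2n/N=2N^4$.

In both cases $(K+1)w\le2ksw\le6k\kappa/c$. So, if $c$ is large enough in terms of $k$,
$$(K+1)W\le\kappa/20 .$$
This gives the first inequality of (1).

For the second, we bound the terms separately. We have $KrW\le(3n/\kappa)(\kappa/20)=3n/20$. From $u\le n-\ell$ and $w\le n/20$ we get $u\le(n+w)/2\le21n/40$. Finally, $M(Kr)^2+|\mathcal L|=O(k^4N^4\log^2N)$, which is at most $n/4$ for large $c$. The three bounds add up to less than $n$. Now apply Lemmas 5.2 and 3.3. $\Box$

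**Theorem 5.4 (Threshold for splitting sets).** *Fix a window family and a way of counting. Consider the problem of deciding whether a program has a splitting set with size in the window.*

1. *If $\Phi=O(\log n)$, the problem is solvable in polynomial time.*
2. *If $\Phi/\log n\to\infty$, it is not solvable in polynomial time unless FPT = W[1], even for nondisjunctive programs.*

*The same holds for g-splitting sets with atoms counted.*

*Proof:* Part 1 follows from Theorem 4.2. For Part 2, suppose that there is a polynomial-time algorithm. Given $G$ and $k$, compute the window for $n=N^5$. If the conditions of Lemma 5.3 hold, build the program and run the algorithm. Otherwise use exhaustive search. For each $k$, the second case occurs for only finitely many $N$. So CLIQUE is solved in time $f(k)N^{O(1)}$. $\Box$

For $1/n\le\varepsilon\le\frac14$, the $\varepsilon$-balanced window has $\varepsilon n\le w\le3\varepsilon n$ and $n/2\le\kappa=\tau\le3n/4$. Hence $\Phi=\Theta(1/\varepsilon)$.

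**Corollary 5.5.** *Let $\varepsilon=\varepsilon(n)\in[1/n,\frac14]$ be computable in time polynomial in $n$. The existence of an $\varepsilon$-balanced splitting set can be decided in polynomial time if $\varepsilon=\Omega(1/\log n)$. Unless FPT = W[1], it cannot if $\varepsilon=o(1/\log n)$.*

When $\varepsilon$ is part of the input, we can identify the problem without any assumption.

**Theorem 5.6.** *MAX-SAT with $v\ge2$ variables reduces in polynomial time to deciding whether there is a $\frac1{16v}$-balanced splitting set. Conversely, the existence of an $\varepsilon$-balanced splitting set can be decided in polynomial time with calls to MAX-SAT on at most $\frac1{2\varepsilon}$ variables.*

*Proof:* Take one group for each variable, consisting of its two literals. We may assume that no clause repeats a variable. A clause $\lambda_1\vee\dots\vee\lambda_j$ is the disjunction of the mutually exclusive conjunctions
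$$\neg\lambda_1\wedge\dots\wedge\neg\lambda_{i-1}\wedge\lambda_i\qquad(1\le i\le j). \tag{2}$$
With these as labels, MAX-SAT is a selection instance with $K=v$, $r=2$ and $M=|\mathcal L|+1$.

Let $n=16\,(2v(T+1)+4Mv^2+|\mathcal L|)$ and $\varepsilon=\frac1{16v}$. Then $n/2\le u\le9n/16$, and
$$(K+1)W\le KrW\le n/4+2v(T+1).$$
So (1) holds, and Lemmas 5.2 and 3.3 give the reduction.

For the converse, assume that the window is nonempty. Call an element of the counted order *heavy* if its weight exceeds $w$. Since $w+1>2\varepsilon n$, there are at most $\frac1{2\varepsilon}$ heavy elements. Give each a Boolean variable. For an assignment, let $I_0$ be the downward closure of the true elements, and let $I_1$ be the complement of the upward closure of the false ones. Let $\sigma_0$ and $\sigma_1$ be their sizes. Let $\gamma$ be the number of heavy pairs $x<y$ with $x$ false and $y$ true.

By Lemma 4.1, the required ideal exists exactly when some assignment has $\gamma=0$, $\sigma_0\le u$ and $\sigma_1\ge\ell$. For all $0\le\alpha\le u$ and $\ell\le\beta\le n$, we therefore ask whether the minimum of
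$$\gamma+(\sigma_0-\alpha)^2+(\sigma_1-\beta)^2$$
is zero.

Membership in $I_1$ and nonmembership in $I_0$ are conjunctions of literals. So the expression expands into polynomially many conjunctions with polynomially bounded integer coefficients. By (2), one minus a conjunction is a sum of conjunctions, so all coefficients except the constant term can be made positive. The expression is then a constant plus the number of violated clauses in a list of polynomial length. Minimizing it is MAX-SAT. $\Box$

## 6 The price of relaxing the splitting set condition

In this section we count rules. A rule may now have head atoms in several elements of the order, and it enters the bottom only when the last of them does. Mirroring is no longer available, and the threshold changes.

**Theorem 6.1 (Threshold for g-splitting sets).** *Fix a window family and a bound $2\le d(n)\le n$ computable in time polynomial in $n$. Consider programs with $n$ rules, whose heads are nonempty and have at most $d=d(n)$ atoms. The problem is to decide whether some g-splitting set has its number of bottom rules in the window.*

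1. *If $\Phi_d=O(\log n)$, the problem is solvable in polynomial time.*
2. *If $\Phi_d/\log n\to\infty$, it is not solvable in polynomial time unless FPT = W[1], even for HCF programs.*

*Proof:* Part 1 follows from Theorem 4.2. For Part 2, let $n=N^5$. As in Theorem 5.4, it suffices to reduce from CLIQUE when $N\ge c'$ and $\Phi_d\ge c'\log n$, where $c'$ is sufficiently large in terms of $k$.

Put $q=\tau/w$ and $r=\min\{N,d\}$. Since $d\le N^5$, we have $\log d\le5\log r$. The bound on $\Phi_d$ therefore gives
$$\ell\ge c'\qquad\text{and}\qquad 6q\max\{\log r,\ \log(n/\tau)\}\ge c'\log n. \tag{3}$$

**Case $n/\tau\ge r$.** Then $\tau\le n/2\le\ell\le u$, so $\kappa=\tau$. By (3), $\Phi\ge(c'/6)\log n$. For $c'\ge6c(k)$, Lemma 5.3 gives the reduction.

**Case $n/\tau<r$.** Then $\tau>N^4$. Write the CLIQUE instance in base $r$. By (3), $s\le2\log N/\log r\le3q/c'$, and so $Kw\le3k\tau/c'$. Also $Kt+|\mathcal L|=O(k^3N^2)$. For large $c'$ we obtain
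$$\ell>t\qquad\text{and}\qquad K(w+t)+|\mathcal L|\le\tau. \tag{4}$$

The atoms of the program are the points, an atom $y_\lambda$ for each label $\lambda$, and atoms $o,o',z_1,z_2,\dots$. There are four types of rules.

- (a) The rules $o\leftarrow z_j$, for $1\le j\le\ell-t$.
- (b) For each group $\{x_1,\dots,x_r\}$, the rules $x_1|\dots|x_r\leftarrow o,z_j$, for $1\le j\le w+t$.
- (c) For each label $\lambda$, one rule with head $y_\lambda$. Its body consists of the points that are not in $\lambda$ but lie in a group that $\lambda$ meets.
- (d) For $j=1,2,\dots$, the rule with head $o'$ whose body consists of $z_j$ and all points. We take as many as are needed to reach $n$ rules.

By (4), the first three types have at most $\ell-t+\tau<n$ rules. The dependency graph is acyclic, and the heads have at most $r\le d$ atoms.

Suppose that a selection $S$ contains $t$ labels. Let $U$ consist of $o$, all the $z_j$, all points *outside* $S$, and the atoms $y_\lambda$ of these $t$ labels. This is a g-splitting set. Its bottom consists of the rules of type (a) and $t$ rules of type (c), so it has $\ell$ rules.

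Conversely, let $U$ be a g-splitting set with size in $[\ell,u]$. If $U$ contained a whole group, it would contain $o$. The bottom would then include all rules of type (a) and $w+t$ rules of type (b). These are $u+1$ rules, which is too many. So there is a selection $S$ disjoint from $U$, and the bottom has no rule of type (b) or (d).

It follows that $y_\lambda\in U$ for at least $t$ labels $\lambda$. In each group met by such a label, all points other than the point of $\lambda$ are in $U$. Hence $\lambda\subseteq S$, and the instance is positive. $\Box$

For the balanced windows of Corollary 5.5 we have $\Phi_d=\Theta((\log d)/\varepsilon)$.

**Corollary 6.2.** *Let $\varepsilon$ be as in Corollary 5.5 and $d$ as in Theorem 6.1. With rules counted, the existence of an $\varepsilon$-balanced g-splitting set can be decided in polynomial time if $\varepsilon=\Omega(\log d/\log n)$. Unless FPT = W[1], it cannot if $\varepsilon=o(\log d/\log n)$.*

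With unrestricted heads, every constant $\varepsilon$ remains polynomial, by Theorem 4.2 and $d\le\|\mathcal P\|$. Taking $d=n$ in the corollary excludes every $\varepsilon=o(1)$ in its range.

We turn to exact sizes. All sizes of g-splitting sets can be found in time $O^*(2^n)$, by trying the ideal generated by each set of items. In contrast with Theorem 4.4, the exponent is essentially the best possible.

**Theorem 6.3.** *Assume the Satisfiability Hypothesis. For no $\delta\in(0,1)$ can one decide in time $O^*(2^{O(n^{1-\delta})})$ whether an HCF program with $n$ rules and unrestricted heads has a g-splitting set with exactly $n/2$ bottom rules.*

*Proof:* Take a 3-CNF formula with $L$ clauses, in which $v\le3L$ variables occur. Divide the clauses evenly into $K=\lceil L^\delta\rceil$ parts. For each part, form a group with one atom for every satisfying assignment to the variables of that part. If a group is empty, the formula is unsatisfiable. Otherwise take the following rules.

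- (a) The rules $o\leftarrow z_j$, for $1\le j\le K(v+1)$.
- (b) For each group and each $1\le j\le v+1$, the rule with the whole group as its head and with body $o,z_j$.
- (c) For each of the $2v$ literals $\lambda$, a rule with body $o$. Its head consists of a new atom $y_\lambda$ and all group atoms whose assignments make $\lambda$ true.

The dependency graph is acyclic, and $n/2=K(v+1)+v$.

Given a satisfying assignment, let $U$ contain all atoms except the $K$ group atoms that represent its restrictions. This is a g-splitting set. Its bottom consists of the rules of type (a) and the rules of the $v$ false literals.

Conversely, suppose that the bottom of a g-splitting set $U$ has $n/2$ rules. Every rule contains $o$, so $o\in U$ and all rules of type (a) are in the bottom. Exactly $v$ other rules are there. Hence $U$ contains no whole group, and exactly $v$ rules of type (c) are outside the bottom.

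Choose from each group an atom outside $U$. The chosen assignments give a value to every variable, and the rule of each literal that they make true is outside the bottom. If two of them disagreed, there would be more than $v$ such literals. So they combine into a satisfying assignment.

Finally, $n=O(L^{1+\delta})$ and $\|\mathcal P\|=2^{O(L^{1-\delta})}$. The supposed algorithm would solve 3-SAT in time $2^{O(L^{1-\delta^2})}$. $\Box$

## 7 Related Work

The closest work is that of Feige and Yahalom [5]. Their *oneway cuts* of a directed graph are, in our terms, the splitting sets of a nondisjunctive program with atoms counted. They prove that exact bisection is NP-hard, solve the $\varepsilon$-balanced problem in polynomial time for $\varepsilon=\Omega(1/\log n)$, and give evidence of hardness for $\varepsilon=o(1/\log^4n)$. The positive half of Corollary 5.5 is therefore theirs. The negative half shows that their range is optimal unless FPT = W[1]. To our knowledge this had not been shown.

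Marx [12] proved that finding a closed set of exactly $k$ vertices is W[1]-hard. Künnemann and Marx [10] solve that problem in time $f(k)n^{4\sqrt k+O(1)}$, and give a conditional lower bound of $\Omega(k^{1/3})$ on the exponent. They too guess the heavy components first, and they treat the light ones through the Frobenius coin problem. The factor $f(k)$ in their analysis is at least exponential, so it gives no saving for $k=n/2$. Lemma 4.3 avoids such a factor.

Several ingredients of our reductions are known. Placing edge elements above vertex elements is the classical reduction from CLIQUE to partially ordered knapsack [8], and it is used with heavy vertices in [10]. Lemmas 5.2 and 5.3 adapt it to an arbitrary window by spelling vertices in a base that depends on the window. Trading $k$ choices out of $N$ for $k\log N$ bits goes back to [1]; see also [4]. Running-time lower bounds from FPT $\ne$ W[1] have recently been developed for other problems in [9, 13]. Listing the assignments to parts of a formula, as in Theorem 6.3, is also standard; see, for example, [14].

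Other relaxations of splitting add new atoms [2, 7] or let modules share disjunctive rules [6]. Those papers ask which decompositions are valid. Our concern is the cost of choosing one of a given size.

## 8 Conclusions

We have shown how far the polynomial-time computation of a minimum-size splitting set extends to other intervals of sizes. Assuming FPT $\ne$ W[1], the boundary is $\Phi=\Theta(\log n)$ for splitting sets, and $\Phi_d=\Theta(\log n)$ for g-splitting sets with rules counted. Thus g-splitting sets allow more programs to be split, but the size of their bottoms is harder to control.

Two matters lie outside these results. We do not prove that the exponent in Theorem 4.4 is optimal. Also, our lower bounds concern deciding whether a window is met. They do not address the task of finding a nearly even split when a perfectly even one is promised.
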